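# A SHORT CONVERGENCE PROOF, WITH TWO CORRECTIONS, FOR THE POLAK–YANG–MAYNE BARRIER METHOD OF CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short convergence proof for the barrier method of centers of Polak, Yang and Mayne, for smooth optimal control problems with state constraints and a compact convex control set. One inequality covers both phases of the method. Under the relaxed-control constraint qualification used in the original proof, infeasibility and the optimality function tend to zero along every infinite sequence of iterates. Examples show that the printed theorem needs two corrections: its qualification for ordinary controls is insufficient, and its claim that the method jams only at solutions is false. We prove that claim, under the original hypotheses, for convex problems and for globally solved subproblems.

## 1. Introduction

A method of centers replaces the current point by an approximate center of the set of better points. The idea is due to Huard [Hua.1], and related methods were studied by Fiacco and McCormick [Fia.1] and Mifflin [Mif.1]. Building on [Pol.2], Polak, Yang and Mayne [Pol.1] adapted it to optimal control problems with a continuum of constraints. Their method may start from an infeasible control, and it asks only for approximately stationary points of an inverse barrier function.

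Their main result, [Pol.1, Theorem 3.2], makes two assertions:

- **(A)** If the method jams at a control, that control solves the problem.
- **(B)** If the method produces an infinite sequence, every accumulation point is feasible and stationary.

The proof of (A) is omitted there. The proof of (B) uses a representation of the optimality function by measures, two lemmas on nearly active times, separate systems of multipliers for the two phases, and a continuity theorem from [Bak.1]. We replace these by one estimate, Lemma 3.1, which comes from the Cauchy–Schwarz inequality, together with the fact that an infimum of continuous functions is upper semicontinuous.

Neither assertion is true exactly as printed, so we state at the outset what is proved.

Assumption 3.1(b) of [Pol.1] excludes infeasible stationary *ordinary* controls, but the last step of the proof applies it to a *relaxed* control. We prove (B) under the relaxed form, and Example 5.2 shows that the ordinary form is not enough. Our conclusion is stronger than (B), since it concerns the whole sequence. We do not need Assumptions 2.2 and 3.1(a) of [Pol.1] for it.

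Assertion (A) fails because a first order test cannot certify optimality (Example 5.1). We prove it, under Assumption 2.2 of [Pol.1], when the problem is convex or the subproblems are solved globally. For general problems we prove stationarity when the inner method keeps returning its starting point. These comments refer to the 1990 memorandum; the later journal version has not been compared.

Several ingredients are borrowed. Averaging with the weights in the barrier gradient, bounding the barrier through Lipschitz continuity in time, and using boundedness of the cost in phase I all come from [Pol.1]; see also [Pol.2]. Taking limits among relaxed controls follows [Wil.1]. Later analyses of barrier methods in function space [Sch.1, Mal.1, Azm.1] concern other algorithms, and [Azm.1] includes complementarity estimates for power barriers. The contribution here is the single estimate for both phases, the resulting proof, and the counterexamples.

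Section 2 describes the problem and treats the conceptual method. Section 3 proves the main theorem, using Lemmas 2.1 and 2.2. Section 4 treats convex problems, and Section 5 contains the examples.

## 2. The Problem and the Conceptual Method

Let $G$ be the set of measurable functions $u:[0,1]\to U\subset\mathbb R^m$, with the $L_2$ metric. Let $x^u$ solve $\dot x=h(x,u)$, $x(0)=x_0$. For $j=0,\dots,q$, put

$$\phi^j(u,t)\triangleq g^j(x^u(\tau_j)),$$

where $\tau_j=t$ for a state constraint, and $\tau_j=1$ for an end-point constraint and for the cost $f^0\triangleq\phi^0$. The problem is

$$\mathbf P:\quad \min\{f^0(u)\mid \psi(u)\le0,\ u\in G\},\qquad \psi(u)\triangleq\max_{1\le j\le q}\ \max_{t\in[0,1]}\phi^j(u,t).\tag{2.1}$$

The following hypothesis of [Pol.1] is in force throughout.

**Assumption 2.1.** The set $U$ is compact and convex. The functions $h$ and $g^j$ have locally Lipschitz first derivatives. For some $M$, $\|h(x,c)\|\le M(1+\|x\|)$ for all $c\in U$ and all $x$ in a sufficiently large ball (radius $(1+\|x_0\|)e^M$ suffices). □

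By Gronwall's inequality, the trajectories are uniformly bounded. Hence the $\phi^j$ are bounded, and are Lipschitz in $t$ with a constant $L>0$ independent of $u$ and $j$. Their directional derivatives are

$$d\phi^j(u,t;w-u)=\langle\nabla g^j(x^u(\tau_j)),\delta x(\tau_j)\rangle,$$

where

$$\dot{\delta x}=h_x(x^u,u)\,\delta x+h_u(x^u,u)(w-u),\qquad\delta x(0)=0.\tag{2.2}$$

Again by Gronwall's inequality, for fixed $w\in G$ both $x^u$ and $\delta x$ depend continuously on $u\in G$ in the uniform norm.

Let $\bar G$ be the set of *relaxed controls*: measurable maps $\sigma$ from $[0,1]$ to the probability measures on $U$, with the weak* topology of $L^1([0,1],C(U))^*$. Dirac measures embed $G$ in $\bar G$. We use two classical facts [War.1, Chapters IV and VI].

**(R1)** $\bar G$ is compact and metrizable.

**(R2)** Let $H(t,z,c)$ be continuous, and locally Lipschitz in $z$ uniformly in $(t,c)$. Suppose the solutions of $\dot z=\int_UH(t,z,c)\,\sigma(t)(dc)$ with a fixed initial value are bounded uniformly in $\sigma$. Then they depend continuously on $\sigma$ in the uniform norm.

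Thus $f^0$, $\phi^j$ and $\psi$ extend continuously to $\bar G$, and we keep the same symbols for the extensions. Problem (2.1) posed on $\bar G$ is called $\bar{\mathbf P}$.

With $a_+\triangleq\max\{a,0\}$, define

$$F^0(v,t\mid u)\triangleq f^0(v)-f^0(u)-2\psi(u)_+,\qquad F^j(v,t\mid u)\triangleq\phi^j(v,t)-\psi(u)_+\quad(j\ge1),$$

$$F(v\mid u)\triangleq\max_{j,t}F^j(v,t\mid u),\qquad V(u)\triangleq\{v\in G\mid F(v\mid u)\le0\}.$$

From here on, maxima and sums over $j$ include $j=0$. Note that $F(u\mid u)=0$, and that

$$\psi(v)_+\le\psi(u)_+,\qquad f^0(v)-f^0(u)\le2\psi(u)_+\qquad\text{for all }v\in V(u).\tag{2.3}$$

For $\alpha>0$ and $v\in V(u)$, the *slacks* and the *barrier function* are

$$s_j(t)\triangleq\alpha-F^j(v,t\mid u)\ge\alpha,\qquad p_\alpha(v\mid u)\triangleq\sum_j\int_0^1\frac{dt}{s_j(t)}.\tag{2.4}$$

**Algorithm 2.1.**

*Data:* $u_0\in G$, $K\ge0$, and positive numbers $\alpha_k\downarrow0$.

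*Step 0:* Set $i=k=0$.

*Step 1:* Find $v_k\in V(u_i)$ that minimizes $p_{\alpha_k}(\cdot\mid u_i)$ over $V(u_i)$ to within $K$.

*Step 2:* If $F(v_k\mid u_i)<0$, set $u_{i+1}=v_k$ and increase $i$ by one.

*Step 3:* Increase $k$ by one and return to Step 1. □

The conceptual method of [Pol.1] is the case $K=0$. Let $i(k)$ be the value of $i$ in Step 1 of pass $k$. The method *jams* at $u$ if $i(k)$ is eventually constant and $u_{i(k)}=u$ from then on. The smallest slack in pass $k$ is

$$\gamma_k\triangleq\alpha_k-F(v_k\mid u_{i(k)}).$$

**Lemma 2.1.** However the points $v_k\in V(u_{i(k)})$ are chosen, $\gamma_k\to0$.

**Proof.** Passes that leave $i$ unchanged have $\gamma_k=\alpha_k$. So it suffices to show that $F(u_{i+1}\mid u_i)\to0$ when there are infinitely many iterates. If every $u_i$ is infeasible, use

$$0\le-F(u_{i+1}\mid u_i)\le\psi(u_i)-\psi(u_{i+1}).$$

Otherwise, by (2.3), all iterates from some index on are feasible, and then

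$$0\le-F(u_{i+1}\mid u_i)\le f^0(u_i)-f^0(u_{i+1}).$$

In either case the right-hand sides telescope to a finite sum. □

**Lemma 2.2.** Let $v\in V(u)$, $\alpha>0$ and $\gamma=\alpha-F(v\mid u)$. For every $\beta>0$,

$$\sum_j\int_0^1s_j(t)^{-\beta}\,dt\ \ge\ \int_0^1(\gamma+Lt)^{-\beta}\,dt.\tag{2.5}$$

**Proof.** Choose $j$ and $t_0$ with $s_j(t_0)=\gamma$. Then $s_j(t)\le\gamma+L|t-t_0|$, so the left side is at least

$$\int_0^{t_0}(\gamma+Lt)^{-\beta}dt+\int_0^{1-t_0}(\gamma+Lt)^{-\beta}dt.$$

The integrand is decreasing, so the second integral is at least the integral over $[t_0,1]$. □

The next hypothesis, also from [Pol.1], is needed only for conclusions about global optimality.

**Assumption 2.2.** If $\sigma\in\bar G$ does not solve $\bar{\mathbf P}$, then $F(w\mid\sigma)<0$ for some $w\in G$. □

**Theorem 2.1.** Let Assumptions 2.1 and 2.2 hold. A control at which Algorithm 2.1 jams solves $\mathbf P$. Every accumulation point of an infinite sequence of iterates, in $G$ or in $\bar G$, solves $\mathbf P$ or $\bar{\mathbf P}$, respectively.

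**Proof.** By Lemma 2.1 and (2.5) with $\beta=1$, $p_{\alpha_k}(v_k\mid u_{i(k)})\to\infty$. Suppose that an accumulation point of $\{u_{i(k)}\}_k$ does not solve $\bar{\mathbf P}$. By Assumption 2.2 and continuity, there are $w\in G$ and $\eta>0$ with $F(w\mid u_{i(k)})\le-\eta$ for infinitely many $k$. For these $k$, Step 1 gives $p_{\alpha_k}(v_k\mid u_{i(k)})\le(q+1)/\eta+K$, a contradiction. Finally, an ordinary control that solves $\bar{\mathbf P}$ solves $\mathbf P$. □

## 3. The Implementable Method

Stationarity is expressed by $\theta(v)=0$, where the optimality function of [Pol.1] is

$$\theta(v)\triangleq\inf_{w\in G}\Big\{\tfrac12\|w-v\|_2^2+\max_{j,t}\big[F^j(v,t\mid v)+d\phi^j(v,t;w-v)\big]\Big\}.\tag{3.1}$$

Its relaxed version uses continuous direction fields $r:[0,1]\times U\to\mathbb R^m$ such that $c+r(t,c)\in U$. Given $\sigma$ and $r$, let $(x,\delta x,E)$ start from $(x_0,0,0)$ and solve the relaxed equation in (R2) with

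$$H=\big(h(x,c),\ \ h_x(x,c)\,\delta x+h_u(x,c)\,r(t,c),\ \ \tfrac12\|r(t,c)\|^2\big).$$

Then

$$\bar\theta(\sigma)\triangleq\inf_r\Big\{E(1)+\max_{j,t}\big[F^j(\sigma,t\mid\sigma)+\langle\nabla g^j(x(\tau_j)),\delta x(\tau_j)\rangle\big]\Big\}.\tag{3.2}$$

For fixed $w$ or $r$, the expression in braces is continuous in $v$ or $\sigma$, by (2.2) or (R2). Hence **$\theta$ and $\bar\theta$ are upper semicontinuous.** Taking $r=0$ in (3.2) gives $\bar\theta\le0$. For ordinary $v$, the choice $w(t)=v(t)+r(t,v(t))$ makes the two expressions in braces equal. Therefore

$$\theta(v)\le\bar\theta(v)\le0\qquad\text{for all }v\in G.\tag{3.3}$$

**Assumption 3.1.** If $\sigma\in\bar G$ and $\psi(\sigma)>0$, then $\bar\theta(\sigma)<0$. □

By the *ordinary form* of this assumption we mean that $\theta(u)<0$ for every infeasible $u\in G$. It follows from Assumption 3.1 by (3.3).

**Algorithm 3.1** [Pol.1]. Fix $\varepsilon>0$ and proceed as in Algorithm 2.1, with Step 1 replaced by the following.

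*Step 1:* With $u=u_i$ and $\alpha=\alpha_k$, find by a descent method a point $v=v_k\in V(u)$ such that

$$\sum_j\int_0^1\frac{d\phi^j(v,t;w-v)}{s_j(t)^2}\,dt+\tfrac12\|w-v\|_2^2\ \ge\ -\varepsilon\qquad\text{for all }w\in G.\tag{3.4}$$

□

The sum in (3.4) is the derivative of $p_\alpha(\cdot\mid u)$ at $v$ in the direction $w-v$. Our proofs do not depend on how $v$ is found. Put

$$K\triangleq\varepsilon+\tfrac12(\operatorname{diam}U)^2,\qquad\omega(\gamma)\triangleq K\gamma(\gamma+L)+\sqrt{(q+1)\,\gamma(\gamma+L)}.$$

Then the sum in (3.4) is at least $-K$, and $\omega(\gamma)\to0$ as $\gamma\to0$.

**Lemma 3.1.** Let $v\in V(u)$ satisfy (3.4). Put $\gamma=\alpha-F(v\mid u)$ and $\Delta=(f^0(v)-f^0(u))_+$. Then

$$\theta(v)\ \ge\ -\omega(\gamma)-\Delta.\tag{3.5}$$

**Proof.** Fix $w\in G$, and let $\mu$ be the maximum over $j,t$ in (3.1). Since $\psi(v)_+\le\psi(u)_+$,

$$F^j(v,t\mid v)\ \ge\ F^j(v,t\mid u)-\Delta\ \ge\ -s_j(t)-\Delta$$

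for all $j$ and $t$. Hence $d\phi^j(v,t;w-v)\le\mu+\Delta+s_j(t)$. Divide by $s_j(t)^2$, integrate, and sum over $j$. With $N\triangleq\sum_j\int_0^1s_j^{-2}\,dt$, the test (3.4) and the Cauchy–Schwarz inequality give

$$-K\ \le\ (\mu+\Delta)N+\sum_j\int_0^1s_j^{-1}\,dt\ \le\ (\mu+\Delta)N+\sqrt{(q+1)N}.$$

By (2.5) with $\beta=2$, $1/N\le\gamma(\gamma+L)$. Dividing by $N$ therefore gives $\mu+\Delta\ge-\omega(\gamma)$. Since $w$ was arbitrary, (3.5) follows. □

**Theorem 3.1.** Let Assumption 2.1 hold.

(i) Suppose that Algorithm 3.1 jams at $u$. If $u$ is feasible, then $\theta(v_k)\to0$. If $v_k=u$ for infinitely many $k$, then $\theta(u)=0$, and so $u$ is feasible under either form of Assumption 3.1.

(ii) Suppose that Algorithm 3.1 produces an infinite sequence $\{u_i\}$ and that Assumption 3.1 holds. Then

$$\psi(u_i)_+\to0\qquad\text{and}\qquad\theta(u_i)\to0.$$

Every accumulation point $\hat u\in G$ satisfies $\psi(\hat u)\le0$ and $\theta(\hat u)=0$.

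**Proof.** (i) In both situations $\Delta=0$ for the passes concerned, by (2.3) or because $v_k=u$. Apply Lemmas 2.1 and 3.1.

(ii) Put $\Delta_i=(f^0(u_{i+1})-f^0(u_i))_+$. By Lemmas 2.1 and 3.1,

$$0\ \ge\ \theta(u_{i+1})\ \ge\ -\Delta_i-o(1).\tag{3.6}$$

By (2.3), $\psi(u_i)_+$ decreases to a limit $\psi_*$. Since $f^0$ is bounded, $\liminf\Delta_i=0$. So $\theta(u_i)\to0$ along a subsequence, which by (R1) we may take to converge to some $\sigma\in\bar G$. Then $\psi(\sigma)_+=\psi_*$, and $\bar\theta(\sigma)=0$ by (3.3) and upper semicontinuity. Assumption 3.1 gives $\psi_*=0$.

Now (2.3) gives $\Delta_i\le2\psi(u_i)_+\to0$, so (3.6) gives $\theta(u_i)\to0$ along the whole sequence. The statement about $\hat u$ follows because $\psi$ is continuous and $\theta$ is upper semicontinuous. □

Assumption 3.1 served only to show that $\psi_*=0$. This gives the following supplement, which needs no more than the printed hypotheses of [Pol.1].

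**Corollary 3.1.** Under Assumption 2.1, the conclusions of Theorem 3.1(ii) hold for an infinite sequence of iterates in each of these cases:

(a) Some iterate, or some accumulation point in $G$, is feasible.

(b) The iterates lie in a compact subset of $G$, and the ordinary form of Assumption 3.1 holds.

**Proof.** In case (a), $\psi_*=0$ by monotonicity. In case (b), take the limit $\sigma$ in $G$ and use $\theta$ in place of $\bar\theta$. □

## 4. The Convex Case

For convex problems, assertion (A) holds as printed.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $\phi^j(\cdot,t)$ be convex on $G$ for all $j=0,\dots,q$ and all $t$. Then a control at which Algorithm 3.1 jams solves $\mathbf P$. So does every accumulation point in $G$ of an infinite sequence of iterates.

**Proof.** The set $V(u)$ is convex, and the slacks are positive and concave on it. Hence $p_\alpha(\cdot\mid u)$ is convex, and (3.4) gives $p_\alpha(w\mid u)\ge p_\alpha(v\mid u)-K$ for all $w\in V(u)$. Every run of Algorithm 3.1 is therefore a run of Algorithm 2.1, and Theorem 2.1 applies. □

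## 5. Counterexamples

Besides Assumptions 2.1 and 2.2 and the ordinary form of Assumption 3.1, [Pol.1] assumes two things. Problem $\mathbf P$ has a solution, and the feasible set has the same closure in $\bar G$ as its interior, which we take relative to $G$. The examples below satisfy all of these hypotheses.

Each example has one end-point constraint and $\varepsilon=1$. The test (3.4) then holds whenever $\|\nabla p_\alpha\|_2\le1$. Since [Pol.1] allows any descent method in Step 1, we admit any output that passes the test and either equals $u_i$ or has a smaller barrier value.

**Example 5.1 (jamming).** Let $\dot x=u$, $x(0)=0$, $U=[-1,1]$, $g^1(x)=-2-x$ and $u_0=0$. All controls, ordinary or relaxed, are strictly feasible, and an ordinary control attains the relaxed minimum of any cost $g^0(x(1))$. The hypotheses follow at once for both costs below.

(a) Take $g^0(x)=-x^2$. At $u_0$ the barrier gradient has norm at most $1/4$, so $u_0$ passes the test for every $\alpha$. Any inner method that stops once the test is met jams at $u_0$, which *maximizes* the cost. Thus (A) is false.

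(b) Take $g^0(x)=x(2x-1)^2$. The control $v\equiv1/2$ has the same cost as $u_0$, zero cost gradient, and a smaller barrier value. It passes the test for every $\alpha$, and $F(v\mid u_0)=0$. The method may therefore jam at $u_0$ although $\theta(u_0)<0$. So the condition $v_k=u$ in Theorem 3.1(i) cannot simply be dropped. □

**Example 5.2 (an infeasible accumulation point).** Let $U=[-1,1]^2$ and $u=(y,z)$. Put

$$a=\int_0^1y\,dt,\qquad\zeta(t)=\int_0^tz,\qquad B=\int_0^1(\zeta^2+1-z^2)\,dt,$$

$$\psi=1+a^3+aB,\qquad f^0=(2B-6)\psi.$$

These are end-point functions of a system with three states. Assumption 2.1 holds once $\zeta^2$ is replaced by a bounded smooth function that agrees with it on $[-1,1]$.

We have $B=1-\langle z,(I-A^*A)z\rangle$, where the integration operator $A$ has norm at most one. Hence $B\le1$ and $\|\nabla B\|_2\le2$, with $B=1$ and $\nabla B=0$ at $z=0$. Also $B>0$ on $G$, since $\zeta\equiv0$ forces $z=0$. Fast square waves make $B$ arbitrarily small. So $(a,B)$ ranges over $[-1,1]\times(0,1]$ on $G$, and, by Jensen's inequality, stays in the closure of this set on $\bar G$.

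*The hypotheses.* The solutions of $\mathbf P$ and $\bar{\mathbf P}$ are the controls with $\psi=0$, and their cost is zero.

If $u\in G$ and $\psi(u)\ge0$, then $a>-1$. The derivative of $\psi$ toward $(-1,z)$ is then $-(1+a)(3a^2+B)<0$. A short step in this direction verifies both the closure condition and the ordinary form of Assumption 3.1.

For Assumption 2.2, suppose first that $\sigma$ is feasible and not optimal. Then $f^0(\sigma)>0$, and any $w$ with $\psi(w)$ negative and close enough to zero will do. If $\sigma$ is infeasible, then $a(\sigma)>-1$. Take $a(w)$ slightly below $a(\sigma)$, and then $B(w)$ close enough to $B(\sigma)$.

*The iterates.* Let $e_0=1/4$ and $0<e_{l+1}<e_l/2$, and set $\alpha_{2l}=2e_l$, $\alpha_{2l+1}=e_l$. Choose controls with the following values, taking $y$ constant and $z=0$ in $u_{2l+1}$.

| control | $\psi$ | $B$ | $f^0$ |
|---|---|---|---|
| $u_{2l}$ | $1+2e_l$ | $4e_l/(1+2e_l)$ | $-6-4e_l$ |
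| $u_{2l+1}$ | $1+e_l$ | $1$ | $-4-4e_l$ |

At $u_{2l}$ we have $0<a\le(2e_l)^{1/3}$ and $B\le4e_l$. The gradient $\nabla\psi=(3a^2+B,\ a\nabla B)$ is therefore small when $e_l$ is small. Choose each $e_{l+1}$ so that $\|\nabla\psi(u_{2l+2})\|_2\le e_l^2/3$.

In the step from $u_{2l}$ to $u_{2l+1}$, the slacks are $s_0=6e_l$ and $s_1=3e_l$. Both exceed $\alpha_{2l}$, so $F<0$. At $u_{2l+1}$ we have $\nabla f^0=-4\nabla\psi$, so the barrier gradient vanishes. The barrier value is $1/\alpha_{2l}$, which is less than its value at $u_{2l}$.

In the step from $u_{2l+1}$ to $u_{2l+2}$, both $f^0$ and $\psi$ decrease. Hence $F<0$ and the barrier decreases. Here $s_0>3$ and $s_1>e_l$, while $\|\nabla f^0\|_2\le4\psi+6\|\nabla\psi\|_2<6$. The barrier gradient thus has norm at most $6/9+1/3=1$.

So $\{u_i\}$ is a run of Algorithm 3.1. Yet $u_{2l+1}\to0$ in $G$ and $\psi(0)=1$, contrary to (B). Assumption 3.1 fails at the relaxed control that has $y=0$ and gives equal weight to $z=\pm1$. There $a=B=0$, so $\psi=1$ and $\bar\theta=0$. □

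## 6. Conclusion

Convergence of the implementable method rests on two facts. The smallest slack tends to zero by a telescoping sum, and the optimality function is controlled by that slack and by the increase in cost. Under the relaxed constraint qualification, these facts give asymptotic feasibility and stationarity for every infinite sequence of iterates. The examples show that the ordinary qualification does not suffice, and that optimality at a jam requires something more, such as convexity or global solution of the subproblems.
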